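# Exact Minimax Exponents for Trial-Level Surrogacy With Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-parametric inference about the trial-level correlation of a surrogate index relies on within-trial estimators that are unbiased, or nearly so. For a log relative risk, exact unbiasedness is impossible. We determine what this costs.

We consider $N$ trials with $n$ participants and at least $m$ expected events per arm, where $(\log N)^4\le n\le N^{O(1)}$ and $2\le m\le\log N$. The index is fixed and bounded, its treatment effect is a mean difference, and the population of trials satisfies moment and non-degeneracy conditions. We find the minimax error for the trial-level correlation up to powers of $\log N$. For $m\le(\log N)/(\pi^2+4)$ it is $N^{-r}$, where $r=\frac2\pi\int_0^{s}\sqrt{1-u^2}\,du$ and $s=\min\{1,\pi\sqrt{m/\log N}\}$. For larger $m$, the exponent is the value of an obstacle problem.

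If a fraction $N^{-1/2}$ of the trials may be outliers, the explicit formula holds throughout. The exponent then reaches $1/2$ at exactly $(\log N)/\pi^2$ events. With a fixed proportion more events and no outliers, an explicit estimator is asymptotically equivalent to one that observes the true treatment effects.

## 1 Introduction

In the meta-analytic (MA) framework, a putative surrogate is judged by the correlation across trials between its treatment effect and the treatment effect on the clinical endpoint (Buyse et al., 2000). Stijven and Gilbert (2025) developed non-parametric inference for this correlation when the putative surrogate is a surrogate index. Their Assumptions 3.3 and 3.4 require unbiased within-trial estimators of the treatment effects and of their sampling covariance. Their Appendix E allows vanishing biases, provided that the trial size grows as a sufficiently large power of the number of trials $N$.

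Unbiasedness cannot hold for the log relative risk, which is the scale of their vaccine application. The expectation of a function of finitely many binary outcomes is a polynomial in the risks, and the logarithm is not. Large trials need not solve this problem, because the bias depends on the number of events. One vaccine arm in that application has 16,143 participants and 12 cases. We therefore ask how many events are needed when any estimator may be used.

Several lines of work bear on this question. For a Poisson count $K$ with mean at least $m$, the classical estimator $\log(K+1/2)$ of the log mean has bias of order $m^{-2}$. Grassberger (2003) reduced this to $e^{-2m+o(m)}$. These biases are $o(N^{-1/2})$ when $m\gg N^{1/4}$ and $m\ge(\log N)/4$, respectively. Beyhum et al. (2026) study bias reduction by approximate inversion in nonlinear panel models.

On the minimax side, Wu and Yang (2019) treat support-size estimation under a similar floor on expected counts and determine the exponent of the risk up to constant factors. Ali (2026) obtains an exact exponent for a latent proportion in Poisson mixtures with intensities in a fixed bounded range, where the risk decays more slowly than any power. Lee and Kennedy (2026) derive minimax rates for smooth binomial mixing densities. We take the combination of duality and complex analysis from Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). To our knowledge, earlier work does not give exact exponents at the scale $m\asymp\log N$, where root-$N$ inference becomes possible.

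Working in the model of Section 2, we make two contributions:

1. We determine the minimax error for the trial-level correlation up to logarithmic factors, with and without outlying trials. This gives the exact number of events at which the exponent reaches $1/2$. The lower bounds cover every use of the individual-participant data.
2. We show that the smallest worst-case bias for the log of a Poisson mean $\lambda\ge m$ is $e^{-\pi^2m/2+o(m)}$, among estimators within $e^{o(m)}$ of $\log(K+1)$. We construct an estimator that attains it and use it in the MA framework.

Section 2 describes the model, and Section 3 constructs the estimators. Section 4 gives the minimax risk, and Section 5 concludes. All proofs are in Appendix A.

## 2 Meta-Analysis With a Rare Clinical Endpoint

### 2.1 Data From a Population of Trials

We use the hierarchical data-generating mechanism of Stijven and Gilbert (2025). Trials $T_1,\dots,T_N$ are drawn independently from a population $P^F$. Given a trial $T$, each arm $z\in\{0,1\}$ contributes an independent sample of $n$ i.i.d. participants. For each participant, we observe covariates $X$, a surrogate $S$, and a binary clinical endpoint $Y$.

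We fix a function $g(X,S)\in[0,1]$, for instance a surrogate index estimated from external data. We assume that $g(x,\cdot)$ attains both $0$ and $1$ for some $x$. With $p_z:=P(Y=1\mid Z=z,T)$, the treatment effects are
$$\alpha:=E(g\mid Z=1,T)-E(g\mid Z=0,T),\qquad \beta:=\log(p_1/p_0).$$
The estimand is the trial-level correlation $\rho:=\operatorname{Corr}_{P^F}(\alpha,\beta)$.

### 2.2 Models

Fix a sufficiently large constant $C_0$. The model $\mathcal M^F(n,m)$ contains all populations that satisfy the following assumptions.

**Assumption 2.1** (expected events). Almost surely, $np_z\ge m$ for $z=0,1$.

**Assumption 2.2** (moments and heterogeneity). We have $E\log^4(np_z/m)\le C_0$ for $z=0,1$. The variances of $\alpha$ and $\beta$ are at least $1/C_0$.

The minimax risk is
$$R_N:=\inf_{\hat\rho}\ \sup_{P^F\in\mathcal M^F(n,m)}E|\hat\rho-\rho|.$$
Estimators may be randomized and may depend on $m$ and $C_0$.

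We define $R_N^{\rm out}$ in the same way under contamination (Huber, 1964). Independently and with probability $N^{-1/2}$, the data of each trial are replaced by a draw from an arbitrary distribution $Q$. The supremum then also runs over $Q$.

Throughout, $c$ and $C$ are positive constants that depend at most on $C_0$ and may change between occurrences. We write $E_\lambda$ for the expectation when $K\sim\text{Poisson}(\lambda)$.

## 3 Estimators

We first estimate the log of one Poisson mean. We then show that this suffices for all moments that enter $\rho$.

### 3.1 The Logarithm of a Poisson Mean

Let $\gamma$ be Euler's constant. After a shift of the index, the estimator of Grassberger (2003) is
$$h_0(k):=-\gamma-\log2+\sum_{i=1}^k\frac{1-(-1)^i}{i}=\log(k+1)+O\Big(\frac1{k+1}\Big).$$
His equation (33) states that
$$E_\lambda h_0(K)=\log\lambda+\int_2^\infty e^{-\lambda t}\frac{dt}{t}.\tag{1}$$

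The unbiased estimator $(1-t)^K$ of $e^{-\lambda t}$ is bounded only if $|1-t|\le1$. We therefore approximate the remainder in (1) using complex $t=1/\omega$ on the boundary of this disc, which corresponds to the line $\operatorname{Re}\omega=1/2$. For a tuning parameter $L$, define
$$W(\omega):=2L\omega+\pi m\cot(\pi\omega),\qquad \kappa_0(m,L):=\min_{0<x\le1/2}W(x)\le L.$$
With $\omega=1/2+iy$, let
$$d_{m,L}(k):=\frac12\int_0^{1/2}\int_{-\infty}^{\infty}\frac{e^{W(\omega)-W(x)}\,(1-1/\omega)^k}{\sin\pi(\omega-x)}\,dy\,\frac{dx}{x}.\tag{2}$$
This is a Carleman-type formula (Aizenberg, 1993). Its value is real by symmetry in $y$.

**Proposition 3.1.** *Let $m,L\ge1$ and $h=h_0-d_{m,L}$. Then*
$$\sup_{\lambda\ge m}|E_\lambda h(K)-\log\lambda|\le b\qquad\text{and}\qquad\|d_{m,L}\|_\infty\le be^{L}$$
*for $b=C\log^2(L+2)\,e^{-\kappa_0(m,L)}$. If $L=\pi^2m/2$, both bounds hold for $b=Cm^{-1/3}\log(em)\,e^{-\pi^2m/2}$.*

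A correction that tends to zero uniformly thus improves the bias exponent from $2$ to $\pi^2/2$. Much larger corrections do no better.

**Proposition 3.2.** *If $\sup_k|h_m(k)-\log(k+1)|\le e^{o(m)}$ as $m\to\infty$, then*
$$\sup_{\lambda\ge m}|E_\lambda h_m(K)-\log\lambda|\ge e^{-\pi^2m/2-o(m)}.$$

### 3.2 Plug-In Estimator

Let $n_0:=\lfloor\sqrt n\rfloor$, $n_1:=n-4\sqrt{n\log N}$, and $m_-:=mn_1/n$. In each trial, two disjoint groups of $n_0$ participants per arm give independent mean differences $\hat\alpha$ and $\hat\alpha'$.

For each arm, we then draw a Poisson$(n_1)$ number of further participants, capped at the number available. Let $K_z$ be the number of events among them. Given a function $h=h_0-d$, we set
$$D(k,l):=\sum_{i=1}^{l}\frac{h(k+i)-h(k)}{i},$$
$$\hat\beta:=h(K_1)-h(K_0),\qquad \hat B:=2D(K_1,K_0)+2D(K_0,K_1)-\frac{\pi^2}{3}.$$
The statistic $\hat B$ estimates $\beta^2$ and is affine in $h$. This matters when $d$ is large, because a product $h(K_1)h(K_0)$ would involve the square of its size.

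The vector $\hat M:=(\hat\alpha,\hat\beta,\hat\alpha\hat\alpha',\hat B,\hat\alpha\hat\beta)$ estimates $M:=(\alpha,\beta,\alpha^2,\beta^2,\alpha\beta)$. Let $\Gamma$ map five such moments to the corresponding correlation. We make $\Gamma$ bounded and Lipschitz by clipping its argument to a large fixed cube and flooring both variances at $1/(2C_0)$. Then $\rho=\Gamma(EM)$ on the model, and we define
$$\hat\rho:=\Gamma\Big(\frac1N\sum_{j=1}^N\hat M_j\Big),\qquad\hat\rho^{\rm or}:=\Gamma\Big(\frac1N\sum_{j=1}^N M_j\Big).$$
Apart from the truncation, $\hat\rho$ is the plug-in estimator of Stijven and Gilbert (2025) with new within-trial inputs. The oracle $\hat\rho^{\rm or}$ uses the true treatment effects.

**Theorem 3.3.** *Fix $\eta>0$. Suppose that $n\le N^{C_0}$ and $m_-\ge(1+\eta)(\log N)/\pi^2$. With $d=d_{m_-,\,\pi^2m_-/2}$, we have*
$$\sup_{P^F\in\mathcal M^F(n,m)}N^{1/2}\,E|\hat\rho-\hat\rho^{\rm or}|\to0\qquad\text{as }N\to\infty.$$
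*In particular, $R_N=O(N^{-1/2})$.*

**Example 3.4** (common events). Suppose that all risks are at least a constant $p_{\min}>0$, and take $m=np_{\min}$. If $n\ge\{64+1/(4p_{\min})\}\log N$, then $m_-\ge(\log N)/8$. Logarithmic trial sizes therefore suffice in Theorem 3.3.

## 4 Minimax Risk for the Trial-Level Correlation

We now show how far any estimator can go when events are rare. We first define the exponents and then state the main theorem.

### 4.1 Exponents

For $a>0$ and $s=\min(1,\pi\sqrt a)$, let
$$r(a):=\frac{\arcsin s+s\sqrt{1-s^2}}{\pi}=\frac2\pi\int_0^s\sqrt{1-u^2}\,du.$$

The second exponent comes from an obstacle problem on the half-plane $\mathbb H:=\{t:\operatorname{Re}t>0\}$. We call a superharmonic function $u$ on $\mathbb H$ *admissible* if
$$u(t)\ge m\operatorname{Re}t\ \ \text{on }\mathbb H,\qquad u(t)\ge L+\frac m2\big(1-|1-t|^2\big)\ \ \text{when }|1-t|\le1.\tag{3}$$
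Let $U=U_{m,L}$ be the pointwise infimum of the admissible functions, and put
$$\kappa(m,L):=\inf_{t>0}U(t),\qquad r^*(a):=\kappa(a,1/2).$$

Informally, $e^{-u}$ is the modulus of the Laplace transform of a perturbation of the population. The first constraint reflects that no trial has fewer than $m$ expected events. The second reflects that $e^{2L}$ trials cannot detect the perturbation.

**Proposition 4.1.** *The function $r^*$ is continuous and nondecreasing, and $r\le r^*\le1/2$. Moreover:*

1. *$r^*(a)=r(a)$ if $a\le1/(\pi^2+4)$ or $a\ge1/\pi^2$.*
2. *$r^*(a)>r(a)$ if $1/(\pi^2+4)<a<1/\pi^2$.*
3. *The threshold $a^*:=\min\{a:r^*(a)=1/2\}$ satisfies $1/(\pi^2+4)<a^*<1/\pi^2$.*

### 4.2 Main Result

**Theorem 4.2.** *For all sufficiently large $N$, all $(\log N)^4\le n\le N^{C_0}$, and all $2\le m\le\log N$, we have, with $a=m/\log N$,*
$$(\log N)^{-C}N^{-r^*(a)}\le R_N\le(\log N)^{C}N^{-r^*(a)},$$
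$$(\log N)^{-C}N^{-r(a)}\le R_N^{\rm out}\le(\log N)^{C}N^{-r(a)}.$$
*The lower bounds remain valid if $\alpha$ and $p_0$ are observed without error in every trial.*

Suppose that $m/\log N\to a>0$ within this range. Then $R_N=N^{-1/2+o(1)}$ if and only if $a\ge a^*$. Likewise, $R_N^{\rm out}=N^{-1/2+o(1)}$ if and only if $a\ge1/\pi^2$.

**Example 4.3** (large trials with few events). For bounded $m$, we have $r(a)\log N=2\sqrt{m\log N}+o(1)$. Both risks are then
$$\exp\big\{-2\sqrt{m\log N}+O(\log\log N)\big\}.$$
This decays more slowly than every power of $N$, even if $n$ is a high power of $N$. It does not contradict Appendix E of Stijven and Gilbert (2025), where the population stays fixed as $n$ grows. It shows that $n\gg N$ alone gives no uniform root-$N$ guarantee for rare events.

**Remark 1** (two thresholds). Counts far below $m$ are unlikely under every population in the model. An estimator can therefore give them exponentially large weights at little cost in variance. By Proposition 4.1, this improves the exponent exactly when $a$ lies between $1/(\pi^2+4)\approx0.072$ and $1/\pi^2\approx0.101$. Outlying trials remove the gain.

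## 5 Conclusions and Discussion

For the log relative risk, polynomial growth of the trial size can be replaced by logarithmic growth of the number of events. The minimax exponent equals $1/2$ exactly from $a^*\log N$ events onward, or from $(\log N)/\pi^2$ events onward if outlying trials are allowed. Below these thresholds, no bias correction or other use of the individual-participant data restores that exponent.

Some questions remain open. We have characterized $a^*$ but have no closed form for it. Between $a^*$ and $1/\pi^2$, we obtain the root-$N$ rate only up to logarithmic factors, and with a correction that is not explicit. Our estimators use the floor $m$ and treat $g$ as fixed. Finally, the guarantees are asymptotic in $N$, and we have not studied the performance of (2) in small meta-analyses.

## References

Aizenberg, L. (1993). *Carleman's formulas in complex analysis*. Kluwer.

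Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Beyhum, J., Dhaene, G., Pakel, C., & Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Buyse, M., Molenberghs, G., Burzykowski, T., Renard, D., & Geys, H. (2000). The validation of surrogate endpoints in meta-analyses of randomized experiments. *Biostatistics, 1*, 49–67.

Chen, M., Gao, C., & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics, 46*, 1932–1960.

Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics, 35*, 73–101.

Lee, J., & Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

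Ohsawa, T., & Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Mathematische Zeitschrift, 195*, 197–204.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stijven, F., & Gilbert, P. B. (2025). Evaluation of surrogate endpoints based on meta-analysis with surrogate indices. arXiv:2509.01737 (version of July 2026).

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics, 47*, 857–883.

## Appendix A: Proofs

Let $\operatorname{poi}(\lambda,k)$ be the Poisson mass function. For a finite signed measure $\sigma$ on $[m,\infty)$, we write
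$$\hat\sigma(t):=\int e^{-\lambda t}d\sigma(\lambda),\qquad\sigma_k:=\int\operatorname{poi}(\lambda,k)\,d\sigma(\lambda).$$
Then $\sum_k\sigma_kz^k=\hat\sigma(1-z)$ for $|z|\le1$. The total variation norm is denoted by $\|\sigma\|$.

We also use the Chernoff bound
$$q_m(k):=\inf_{0<u\le1}u^{-k}e^{-m(1-u)}.$$
It is nondecreasing in $k$, is at least $e^{-m}$, and equals $1$ for $k\ge m$. For $m\ge1$, it satisfies
$$\operatorname{poi}(\lambda,k)\le q_m(k)\quad(\lambda\ge m),\qquad q_m(k)\le e\sqrt m\,\operatorname{poi}(m,k)\quad(k<m).\tag{4}$$
The first inequality follows from $E_\lambda u^K=e^{-\lambda(1-u)}$. The second follows from $u=k/m$ and Stirling's bound, together with $q_m(0)=e^{-m}$.

The technical lemmas are in Section A.2. Their proofs do not use Section A.1.

### A.1 Proofs of Results in the Main Text

#### Proof of Proposition 3.1

Fix $\lambda\ge m$ and let $f(\omega):=e^{W(\omega)-\lambda/\omega}$. On the strip $0<\operatorname{Re}\omega\le1/2$, the function $\pi\cot(\pi\omega)-1/\omega$ is bounded and $\operatorname{Re}(1/\omega)\ge0$. Hence $f$ is bounded there. In addition, $|f(iy)|=1$ for real $y\ne0$, and $\operatorname{Re}W(1/2+iy)=L$.

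For $0<x<1/2$, we apply the residue theorem to $\pi f(\omega)/\sin\pi(\omega-x)$ on the strip $\epsilon\le\operatorname{Re}\omega\le1/2$. Letting $\epsilon\downarrow0$ by dominated convergence gives
$$e^{-\lambda/x}=\frac{e^{-W(x)}}2\int\frac{f(1/2+iy)}{\sin\pi(1/2+iy-x)}\,dy-\frac{e^{-W(x)}}2\int\frac{f(iy)}{\sin\pi(iy-x)}\,dy.$$
We integrate this identity against $dx/x$ over $(0,1/2)$. The left-hand side becomes the remainder in (1). Because $e^{-\lambda/\omega}=E_\lambda(1-1/\omega)^K$, the first term becomes $E_\lambda d_{m,L}(K)$. The second term therefore becomes the bias of $h$.

Since $|\sin\pi(u+iy)|^2=\sin^2\pi u+\sinh^2\pi y$, we have $\int|\sin\pi(u+iy)|^{-1}dy\le C\log(e/|u|)$ for $0<|u|\le1/2$. The bias is thus at most $CI$, and $\|d_{m,L}\|_\infty\le CIe^L$, where
$$I:=\int_0^{1/2}e^{-W(x)}\Big\{\log\frac ex+\log\frac e{1/2-x}\Big\}\frac{dx}x.$$
Finiteness of $I$ also justifies the interchanges of integrals.

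For $x\le1/(4L+4)$, we have $W(x)\ge1/(2x)\ge\kappa_0+1/(4x)$. For the remaining $x$, we use $W(x)\ge\kappa_0$. This gives $I\le C\log^2(L+2)e^{-\kappa_0}$.

If $L=\pi^2m/2$, then $W(x)-L=\pi m(\tan u-u)$ with $u=\pi(1/2-x)$. This is at least $\pi mu^3/3$, and it is at least $cm/x$ when $x\le1/4$. Hence $I\le Cm^{-1/3}\log(em)e^{-L}$. ∎

#### Proof of Proposition 3.2

Fix $\eta>0$ and let $L=(1+\eta)\pi^2m/2$. Then $W'(1/2)>0$, so $L-\kappa_0(m,L)$ is a fixed positive multiple of $m$. Take the measure $\sigma$ of Lemma A.2 for $\kappa_0$.

We use $\log\lambda=\int_0^\infty(e^{-t}-e^{-\lambda t})\,dt/t$ and the fact that $\sigma$ has total mass zero. Part (c) of the lemma gives
$$\Big|\int\log\lambda\,d\sigma\Big|=\int_0^\infty\hat\sigma(t)\frac{dt}t\ge cL^{-8}e^{-\kappa_0}.$$
Part (b) and the Cauchy–Schwarz inequality give
$$\Big|\int E_\lambda h_m(K)\,d\sigma\Big|=\Big|\sum_kh_m(k)\sigma_k\Big|\le e^{o(m)-L}.$$
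Since $\|\sigma\|\le1$, the maximal bias is at least the difference of these two bounds. This difference exceeds $e^{-L}$ for large $m$, and $\eta$ was arbitrary. ∎

#### Proof of Theorem 3.3

We may assume that $\eta\le1$ and, by Lemma A.4(i), that the counts are uncapped. For large $N$, Proposition 3.1 bounds the bias of $h$ on $[m_-,\infty)$ by $N^{-1/2-\eta/4}$. Lemma A.4(ii) then gives $\|E(\hat M-M)\|=o(N^{-1/2})$. The trials are i.i.d. and $\Gamma$ is Lipschitz, so it remains to show that $E\|\hat M-M\|^2\to0$ uniformly.

Let $\lambda_z=n_1p_z$, $u_z=(K_z+1)/\lambda_z$, and $\tilde\beta=\log\{(K_1+1)/(K_0+1)\}$. Poisson moments give
$$E\{(u_z-1)^8\mid T\}\le Cm_-^{-4},\qquad E(u_z^{-j}\mid T)\le j!\quad(j\ge1).$$
Because $|\log u|\le|u-1|(1+1/u)$, it follows that $\log u_z\to0$ and $\tilde\beta-\beta\to0$ in $L^4$.

The function $\log(1+u)/u$ is decreasing and takes values in $(0,1]$. Therefore, the Riemann sum $\sum_{i\le l}i^{-1}\log\{1+i/(k+1)\}$ is within $1/(k+1)$ of $J\{(l+1)/(k+1)\}$, with $J$ as in (8) below. Identity (8) and the expansion of $h_0$ now give
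$$|\hat\beta-\tilde\beta|+|\hat B-\tilde\beta^2|\le C\log(K_0+K_1+2)\Big\{\|d\|_\infty+\frac1{K_0+1}+\frac1{K_1+1}\Big\}.$$
By Assumption 2.2, the logarithm has $L^4$ norm $O(\log m_-)$. The factor in braces has $L^4$ norm $O(m_-^{-1/3}\log m_-)$. The right-hand side thus tends to zero in $L^2$.

Finally, $\beta$ is bounded in $L^4$, while $\hat\alpha-\alpha$ and $\hat\alpha'-\alpha$ are bounded, centered, and have variance $O(1/n_0)$. Every coordinate of $\hat M-M$ therefore tends to zero in $L^2$. ∎

#### Proof of Proposition 4.1

We have $W'(x)=2L-\pi^2m/\sin^2(\pi x)$. The minimizer of $W$ therefore satisfies $\sin\pi x=\min\{1,\pi\sqrt{m/(2L)}\}$. Substitution gives $\kappa_0(a,1/2)=r(a)$.

By their definitions, $U$, $\kappa$, and $\kappa_0$ are nondecreasing in $m$ and in $L$, and homogeneous of degree one in $(m,L)$. Consequently,
$$\kappa(m,L)\le\kappa(m',L)\le\frac{m'}{m}\,\kappa(m,L)\qquad(m'\ge m),\tag{5}$$
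and the same holds for $\kappa_0$ and $U$. This proves continuity and monotonicity.

Lemma A.1(ii) gives $r\le r^*\le1/2$ and claim 1. Since $U(t)\ge L$ for $0<t\le2$, Lemma A.1(iv) gives claim 2.

For claim 3, note first that $r^*\{1/(\pi^2+4)\}<1/2$ by claim 1. At $a=1/\pi^2$, Lemma A.1(iv) gives $\min_{t\ge2}U_{a,1/2}(t)>1/2$. By (5) for $U$, this inequality persists for slightly smaller $a$. For those $a$, we have $r^*(a)=1/2$. ∎

#### Proof of Theorem 4.2

Let $L=\frac12\log N$ and $m_+=-n\log(1-m/n)$. By homogeneity, $e^{-\kappa(m,L)}=N^{-r^*(a)}$ and $e^{-\kappa_0(m,L)}=N^{-r(a)}$. Since $|m_\pm/m-1|\le CL^{-3/2}$, inequality (5) shows that replacing $m$ with $m_\pm$ changes $\kappa$ and $\kappa_0$ by $o(1)$. For large $N$, we also have $m_-\ge1$.

**Part 1: Upper bounds.** For $R_N$, we use $\hat\rho$ with the correction $d$ of Lemma A.3 at $(m_-,L)$, and we let $b$ be the bound in that lemma. By Lemma A.4, we may work with uncapped counts, and the bias of $\hat M$ is at most $Cb\log N$.

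Because $q_{m_-}$ is nondecreasing and $be^L\ge1$,
$$\|\hat M\|\le Cbe^L\log^2(K_0+K_1+2)\big\{q_{m_-}(K_0)^{-1/2}+q_{m_-}(K_1)^{-1/2}\big\}.$$
By (4), $P(K_z=k\mid T)/q_{m_-}(k)\le1$ for each of the $O(\log N)$ values $k<m_-$. For the other values, $q_{m_-}(k)=1$. The counts are conditionally independent, with means at most $N^{C_0}$. Hence
$$E\|\hat M\|^2\le(\log N)^Cb^2N.$$
The average of the $\hat M_j$ thus has mean absolute error at most $(\log N)^Cb$. Since $\Gamma$ is Lipschitz, the upper bound for $R_N$ follows.

For $R_N^{\rm out}$, we use $d_{m_-,L}$ and the bound $b$ of Proposition 3.1. The preceding argument again bounds the risk without outliers by $(\log N)^Cb$. With capped counts, we also have $\|\hat M\|\le(\log N)^CbN^{1/2}$ for every possible data set. Replacing an expected fraction $N^{-1/2}$ of the trials therefore adds at most $(\log N)^Cb$ to the risk.

**Part 2: Two populations.** Let $\kappa_*=\kappa(m_+,L)$ for $R_N$, and $\kappa_*=\kappa_0(m_+,L)$ for $R_N^{\rm out}$. Suppose first that $\kappa_*<L$, and take the corresponding $\sigma$ from Lemma A.2.

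Let $G_{\rm P}$ have density $m_+/\lambda^2$ on $[m_+,\infty)$, and define the probability measure
$$G:=\tfrac13|\sigma|+\tfrac13G_{\rm P}+\tfrac13(2-\|\sigma\|)\,\delta_{m_+}.$$
For $0\le\theta\le1/3$, we generate a trial as follows:

- Draw a uniform sign $\xi$, and then draw $\lambda$ from $G+\theta\xi\sigma$.
- Set $p_0=m/n$ and $p_1=1-e^{-\lambda/n}$.
- Keep $X$ constant, and choose $S$ deterministically such that $g(X,S)=\{1+\xi(2Z-1)\}/2$. Then $\alpha=\xi$.

We check that this population is in the model. The marginal distribution of $\lambda$ is $G$ for every $\theta$, and
$$0\le\beta=\log(np_1/m)\le\log(\lambda/m_+).$$
By Lemma A.2(a), $E\beta^4$ is bounded by an absolute constant. Furthermore, $\beta=0$ with probability at least $1/3$. With probability at least $1/6$, we have $\lambda\ge2m_+$ and hence $\beta\ge\log(3/2)$. Assumptions 2.1 and 2.2 therefore hold.

Let $\rho_\theta$ be the trial-level correlation, so that $\rho_0=0$. Expanding the logarithm gives
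$$\operatorname{Cov}_\theta(\alpha,\beta)=\theta\int\log(1-e^{-\lambda/n})\,d\sigma=-\theta\sum_{k\ge1}\frac{\hat\sigma(k/n)}k.$$
All terms of the sum are nonnegative. Because $n\ge L^4$, the interval in Lemma A.2(c) contains at least $cnL^{-3}$ points $k/n$, each with $k\le nL$. Hence
$$|\rho_\theta|\ge c\,\theta L^{-8}e^{-\kappa_*}.\tag{6}$$

**Part 3: Indistinguishability.** Draw $K\sim\text{Poisson}(\lambda)$ and place $K$ balls uniformly in $n$ cells. The indicators of the nonempty cells are i.i.d. Bernoulli$(p_1)$. The data of a trial, together with $\alpha$ and $p_0$, are therefore a randomized function of $(\xi,K)$. This function does not depend on $\theta$.

Let $P_\theta$ be the distribution of these data, and let $\bar p_k:=\int\operatorname{poi}(\lambda,k)\,dG$. Then
$$\chi^2(P_\theta\,\|\,P_0)\le\theta^2\sum_k\frac{\sigma_k^2}{\bar p_k},\qquad\operatorname{TV}(P_\theta,P_0)\le\frac\theta2\sum_k|\sigma_k|.$$

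Consider $R_N$. For $k\ge m_+$, we have $\operatorname{poi}(\lambda,k)\ge c/\sqrt k$ when $k\le\lambda\le k+\sqrt k$. The component $G_{\rm P}$ thus gives $\bar p_k\ge c/k^2$. For $k<m_+$, the atom at $m_+$ and (4) give $\bar p_k\ge c\,q_{m_+}(k)/\sqrt{m_+}$. Lemma A.2(b) now yields
$$\chi^2(P_\theta\,\|\,P_0)\le C\theta^2L^{3/2}/N.$$
For $\theta=c/L$, the $N$-fold products have $\chi^2$-divergence at most $1$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) and (6) give $R_N\ge cL^{-9}e^{-\kappa_*}$.

Consider $R_N^{\rm out}$. Lemma A.2(b) gives $\sum_k|\sigma_k|\le CN^{-1/2}$. For $\theta=c/L$, we thus have $\operatorname{TV}(P_\theta,P_0)\le\epsilon:=N^{-1/2}$. We use the standard contamination argument (see Chen et al., 2018). The measure $(1-\epsilon)\max(P_0,P_\theta)$ has mass at most one, and any probability measure above it is an $\epsilon$-contamination of both $P_0$ and $P_\theta$. Hence $R_N^{\rm out}\ge|\rho_\theta|/2\ge cL^{-9}e^{-\kappa_*}$.

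**Part 4: The case $\kappa_*=L$.** We repeat the construction with $\sigma=(\delta_{2m_+}-\delta_{m_+})/2$ and $\theta=cN^{-1/2}$. The populations are again in the model. Now $\chi^2(P_\theta\,\|\,P_0)\le3\theta^2$ and $\rho_\theta\ge c\theta$. Le Cam's bound gives $R_N^{\rm out}\ge R_N\ge cN^{-1/2}$. ∎

### A.2 Technical Lemmas

The map $\omega=1/t$ preserves $\mathbb H$ and sends the disc in (3) to $\{\operatorname{Re}\omega\ge1/2\}$. For $j\in\{0,1\}$, define
$$U_j(1/\omega):=\begin{cases}\operatorname{Re}W(\omega),&0<\operatorname{Re}\omega\le1/2,\\[2pt] L+jm\,(\operatorname{Re}\omega-1/2)/|\omega|^2,&\operatorname{Re}\omega\ge1/2.\end{cases}$$
For $j=1$, the second line is the second obstacle in (3). Let $V(\omega):=U(1/\omega)-m\operatorname{Re}(1/\omega)$, and define $V_j$ from $U_j$ in the same way.

We call a function on $\mathbb H$ *regular* if it is nonnegative, superharmonic, invariant under conjugation, and $C(L+m)$-Lipschitz.

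We use the following form of the minimum principle. A superharmonic function on a strip or half-plane is nonnegative if it is bounded below and has a nonnegative lower limit at every finite boundary point.

**Lemma A.1** (obstacle problem). *Let $m,L>0$.*

*(i) $V$ is regular.*

*(ii) $\kappa_0\le\kappa\le L$, and $\kappa=\kappa_0$ if $2L\ge(\pi^2+4)m$.*

*(iii) If $2L\ge\pi^2m$, then $V_0$ is regular and $\inf_{t>0}U_0(t)=\kappa_0$.*

*(iv) If $2L<(\pi^2+4)m$, then $\min_{t\ge2}U(t)>\kappa_0$.*

*Proof.* The function $\pi\cot(\pi\omega)-1/\omega$ and its derivative are bounded on the closed strip $0\le\operatorname{Re}\omega\le1/2$. Each $V_j$ is therefore bounded and $A$-Lipschitz, with $A=C(L+m)$. It vanishes on the imaginary axis, is harmonic in the strip, and is superharmonic to the right of the strip.

At $1/2+iy$, the left horizontal derivative of $V_j$ minus the right one equals
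$$2L-\frac{\pi^2m}{\cosh^2\pi y}-\frac{jm}{1/4+y^2}.\tag{7}$$
If $2L\ge(\pi^2+4j)m$, this is nonnegative for all $y$. In that case $V_j$ is superharmonic on $\mathbb H$, and it is nonnegative by the minimum principle. Since $W(1/2)=L$, we also have $\inf_{t>0}U_j(t)=\kappa_0$. This proves (iii). It also shows that $U_1$ is admissible when $2L\ge(\pi^2+4)m$.

Under the transformation that defines $V$, admissible functions correspond to nonnegative superharmonic functions $v$ with $v\ge V_1$ on $\{\operatorname{Re}\omega\ge1/2\}$. By the minimum principle in the strip, every such $v$ satisfies $v\ge V_1$ on all of $\mathbb H$. Thus $U\ge U_1$. Since $L+m\operatorname{Re}t$ is admissible, (ii) follows.

For (i), take such a $v$ and a complex number $\zeta\neq0$. Define
$$v_\zeta(\omega):=\min\{v(\omega+\zeta)+2A|\zeta|,\ A\operatorname{Re}\omega\},$$
where the first entry is $+\infty$ if $\omega+\zeta\notin\mathbb H$. This function equals $A\operatorname{Re}\omega$ on $\{\operatorname{Re}\omega<2|\zeta|\}$. It is a minimum of two superharmonic functions on $\{\operatorname{Re}\omega>|\zeta|\}$. It is therefore superharmonic on $\mathbb H$, and it dominates $\max(V_1,0)$.

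Hence $V\le v_\zeta$. Taking the infimum over $v$ shows that $V$ is $2A$-Lipschitz. A continuous infimum of superharmonic functions is superharmonic, and the constraints are invariant under conjugation. This proves (i).

For (iv), expression (7) is negative at $j=1$ and $y=0$. The mean of $V_1$ over a small circle centered at $1/2$ thus exceeds $V_1(1/2)$. Because $V\ge V_1$ is superharmonic, we obtain $V(1/2)>V_1(1/2)$.

In the open strip, $V-V_1$ is then nonnegative, superharmonic, and not identically zero. It is therefore positive there. This gives $U(1/x)>W(x)$ for all $0<x\le1/2$. As $W(x)\to\infty$ when $x\downarrow0$, the minimum in (iv) is attained and exceeds $\kappa_0$. ∎

The next lemma uses the one-dimensional case of the theorem of Ohsawa and Takegoshi (1987). Let $\varphi$ be subharmonic on the unit disc and finite at $z_0$. Then there is a holomorphic function $f$ on the disc with $f(z_0)=1$ and $\int|f|^2e^{-\varphi}\le Ce^{-\varphi(z_0)}$. The integral is with respect to area, and $C$ is an absolute constant.

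**Lemma A.2** (least favorable perturbation). *Let $m\ge1$, let $\kappa_*$ be $\kappa(m,L)$ or $\kappa_0(m,L)$, and suppose that $\kappa_*<L$. There is a real signed measure $\sigma$ on $[m,\infty)$ with total mass zero such that:*

*(a) $\int(1+\lambda-m)^{1/4}\,d|\sigma|\le1$.*

*(b) $\sum_k(1+k^2)\sigma_k^2\le2e^{-2L}$. In the case of $\kappa$, also $\sigma_k^2\le e^{-2L}q_m(k)$ for all $k$.*

*(c) $\hat\sigma\ge0$ on $(0,\infty)$, and $\hat\sigma\ge cL^{-4}e^{-\kappa_*}$ on a subinterval of $[1,L]$ of length at least $cL^{-3}$.*

*Proof.* In both cases $\kappa_0<L$, so $2L>\pi^2m$ and $L>4$. Let $(U_*,V_*)$ be $(U,V)$ or $(U_0,V_0)$, according to the case. By Lemma A.1, $V_*$ is regular, with Lipschitz constant $CL$.

We have $U_*(t)\ge L$ for $0<t\le2$, and $U_*(t)\ge t$ for all $t>0$. The infimum $\kappa_*$ is therefore attained at some $t=1/x\in(2,L]$.

We apply the Ohsawa–Takegoshi theorem to $-V_*$ at $\omega_0=x+2/L\le1$, through the map $z=(\omega-1)/(\omega+1)$. The area element of this map is $4|1+\omega|^{-4}$. After rescaling the resulting function and dividing it by $(1+\omega)^2$, we obtain a holomorphic $f$ on $\mathbb H$ with
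$$|f(\omega_0)|^2=e^{-V_*(\omega_0)},\qquad\int_{\mathbb H}|f|^2e^{V_*}\le C.$$
On the disc of radius $1/L$ centered at $\omega+2/L$, the function $V_*$ differs from $V_*(\omega)$ by at most $C$. The area-mean inequalities on this disc give
$$|f(\omega+2/L)|^2\le CL^2e^{-V_*(\omega)},\qquad|f'(\omega+2/L)|^2\le CL^4e^{-V_*(\omega)}.$$

For a small constant $c_1$, let $F(\omega):=c_1L^{-2}f(\omega+2/L)\overline{f(\bar\omega+2/L)}$. This function is holomorphic on $\mathbb H$ and nonnegative on $(0,\infty)$. It satisfies
$$|F|\le e^{-V_*},\qquad|F'|\le Le^{-V_*},\qquad F(x)\ge cL^{-2}e^{-V_*(x)}.$$
In particular, $F\ge F(x)/2$ on an interval $[x,x+cL^{-3}]\subset(0,1]$.

For a small constant $c_2$, put
$$H(t):=\frac{c_2}{L}\,F(1/t)\,\frac{t^2}{(1+t)^3}.$$
On $\mathbb H$, we have
$$L|H(t)|+|H'(t)|\le\frac{Cc_2\,e^{-V_*(1/t)}}{|1+t|}.$$
Since $V_*\ge0$, both $H$ and $H'$ belong to the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener and Plancherel theorems, $H(t)=\int_0^\infty w(u)e^{-ut}du$ for a real function $w$ with $\int(1+u^2)w(u)^2du\le Cc_2^2$.

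Let $\sigma$ have density $w(\lambda-m)$, so that $\hat\sigma(t)=e^{-mt}H(t)$. For small $c_2$, the Cauchy–Schwarz inequality gives (a). The total mass is $H(0+)=0$.

For small $c_2$, we also have $|\hat\sigma|,|\hat\sigma'|\le e^{-U_*}$. On the disc $|1-t|<1$, this is at most $e^{-L}$. Parseval's identity then gives the first part of (b). In the case of $\kappa$, Cauchy's estimate on $|1-t|=\sqrt u$ and (3) give $\sigma_k^2\le e^{-2L}u^{-k}e^{-m(1-u)}$. Taking the infimum over $u$ gives the second part.

For (c), take $t=1/x'$ with $x'\in[x,x+cL^{-3}]$. These $t$ fill a subinterval of $[1,L]$ of length at least $cL^{-3}$. On it, $e^{-mt}\ge e^{-m/x}$ and $t^2/(1+t)^3\ge1/(8L)$. Since $m/x+V_*(x)=\kappa_*$, the claim follows. ∎

**Lemma A.3** (optimal correction). *Let $m,L\ge1$ and $b=2\{1+\log(L+2)\}e^{-\kappa(m,L)}$. There is a finitely supported $d$ with $|d(k)|\le be^Lq_m(k)^{-1/2}$ such that $h=h_0-d$ satisfies $\sup_{\lambda\ge m}|E_\lambda h(K)-\log\lambda|\le b$.*

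*Proof.* We work in the space of continuous real functions on $[m,\infty)$ that vanish at infinity. Its dual is the space of finite signed measures.

Let $\mathcal C$ contain the functions $\lambda\mapsto E_\lambda d(K)+f(\lambda)$, where $\|f\|_\infty\le1$ and $d$ is finitely supported with $|d(k)|\le e^Lq_m(k)^{-1/2}$. This set is convex and symmetric, and it contains the unit ball. Its polar consists of the measures $\sigma$ with
$$\|\sigma\|+e^L\sum_k|\sigma_k|\,q_m(k)^{-1/2}\le1.$$

Any such $\sigma$ satisfies $|\hat\sigma(t)|\le e^{-m\operatorname{Re}t}$ on $\mathbb H$. For $|z|\le1$, taking $u=|z|^2$ in the definition of $q_m$ gives
$$|\hat\sigma(1-z)|\le e^{-L}\sup_k|z|^kq_m(k)^{1/2}\le e^{-L-m(1-|z|^2)/2}.$$
Thus either $\hat\sigma\equiv0$ or $-\log|\hat\sigma|$ is admissible. In both cases, $|\hat\sigma(t)|\le\min(e^{-\kappa},e^{-t})$ for $t>0$.

Let $\Delta(\lambda)$ be the remainder in (1). Since $\kappa\le L$,
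$$\Big|\int\Delta\,d\sigma\Big|\le\int_2^\infty\min(e^{-\kappa},e^{-t})\frac{dt}t\le\frac b2.$$
By the bipolar theorem, $\Delta$ lies in the closure of $(b/2)\mathcal C$. This closure is contained in $b\,\mathcal C$, and (1) completes the proof. ∎

**Lemma A.4** (within-trial moments). *Let $N$ be large, $n\le N^{C_0}$, and $m_-\ge1$. Define uncapped counts by extending each arm with additional i.i.d. participants.*

*(i) With probability at least $1-2N^{-3}$, all capped and uncapped counts agree.*

*(ii) Suppose that $\|d\|_\infty\le N^2$ and that $h=h_0-d$ has absolute bias at most $b$ on $[m_-,\infty)$, where $b\ge1/N$. With uncapped counts, $\|E(\hat M\mid T)-M\|\le Cb\log N$.*

*Proof.* The cap $n-2n_0$ exceeds $n_1$ by at least $3\sqrt{n\log N}$. By Bernstein's inequality, a Poisson$(n_1)$ variable exceeds the cap with probability at most $N^{-4}$. A union bound over the $2N$ arms gives (i).

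Given $T$, the uncapped counts are Poisson with means $\lambda_z=n_1p_z\ge m_-$, and $\beta=\log(\lambda_1/\lambda_0)$. The four statistics $K_0$, $K_1$, $\hat\alpha$, and $\hat\alpha'$ are conditionally independent. This proves (ii) for all coordinates except $\hat B$.

For $\hat B$, we use the inversion formula for the dilogarithm:
$$\log^2v=2J(v)+2J(1/v)-\frac{\pi^2}3,\qquad J(v):=\int_0^v\frac{\log(1+u)}{u}\,du.\tag{8}$$
It follows by differentiation, together with $J(1)=\pi^2/12$.

Let $\Phi(\lambda):=E_\lambda h(K)$. Since $\int_0^1\binom li\tau^{i-1}(1-\tau)^{l-i}d\tau=1/i$, Poisson thinning gives
$$E\{D(K_1,K_0)\mid T\}=\int_0^1\{\Phi(\lambda_1+\tau\lambda_0)-\Phi(\lambda_1)\}\frac{d\tau}\tau.$$
With $\log$ in place of $\Phi$, the right-hand side equals $J(\lambda_0/\lambda_1)$.

On $[m_-,\infty)$, the difference $\Phi-\log$ is bounded by $b$. It is also $CN^2$-Lipschitz, because $\Phi'(\lambda)=E_\lambda\{h(K+1)-h(K)\}$. The error is therefore at most
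$$\int_0^1\min\big(2b,\ CN^{2+C_0}\tau\big)\frac{d\tau}\tau\le Cb\log N.$$
The same bound holds with the arms exchanged, and (8) gives the result. ∎
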